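# The Price of Cost Variance in Risk-Averse Nested Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested stochastic method of Zhang and Lan minimizes the mean-upper-semideviation of a convex cost with $\mathcal O((M^2D^2+\sigma^2)/\epsilon^2)$ oracle calls. Here $M$ bounds the subgradients, $D$ is the diameter of the feasible set, and $\sigma^2$ is the variance of the cost. The risk-neutral problem has no $\sigma$ term. We determine when this term can be removed, for arbitrary randomized algorithms, costs that are $M$-Lipschitz in every scenario, $\sigma\ge MD$ and small $\epsilon$. For the semideviation, the term is necessary, even under strong convexity. For an arbitrary law-invariant coherent risk measure, the complexity of the convex problem is bounded independently of $\sigma$ if and only if the measure is a limit, in the Lipschitz seminorm, of objectives without nesting. For divergence balls with capped likelihood ratios, we introduce an order $\gamma\ge1$. We prove that a measure of order $\gamma$ has complexity $\Theta(\min\{\sigma^2/\epsilon^2,\Lambda^\gamma\})$, where $\Lambda$ is the risk-neutral complexity. Every $\gamma\ge1$ occurs. In particular, capped piecewise linear divergences are as easy as the expectation, while a capped $\chi^2$ ball with a binding radius has order two. Without the cap, no strictly convex divergence admits a bound independent of $\sigma$.

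## 1 Introduction

### 1.1 Motivation

Risk-averse optimization is a main application of nested stochastic composite optimization (NSCO), because risk measures often place one expectation inside another. Early NSCO methods [15] had much worse oracle complexities than their one-layer counterparts. Zhang and Lan [16] closed this gap under a compositional convexity assumption. They also showed, for a class of span-type methods, that a non-smooth outer layer can cancel the benefit of strong convexity.

Their leading application is the problem

$$
\min_{x\in X}\ \{f(x):=F(x)+u(x)\},\qquad F(x):=\rho(g(x,\xi)),\tag{1.1}
$$

with $u=0$ and with $\rho$ the mean-upper-semideviation

$$
\rho(Z)=\mathbb EZ+\nu\,\mathbb E[Z-\mathbb EZ]^+,\qquad \nu\in(0,1].\tag{1.2}
$$

They obtain the complexity $\mathcal O((M^2D^2+\sigma^2)/\epsilon^2)$ and identify $\sigma^2/\epsilon^2$ as the only surcharge for risk aversion [16, Section 5.1].

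This surcharge has the usual exponent in $\epsilon$, but it can be arbitrarily larger than the risk-neutral complexity. The product $MD$ measures how much the decision can change the cost, whereas $\sigma$ measures how much chance can change it. We have $\sigma\gg MD$ whenever most of the uncertainty is outside the control of the optimizer. This leads to the following question.

> **For which risk measures must an algorithm pay for the variance of the cost, and what does it cost to avoid paying?**

The closest earlier work is that of Levy, Carmon, Duchi and Sidford [11]. For Lipschitz losses with bounded range, they bound the bias of a mini-batch surrogate and give nearly optimal methods for the conditional value-at-risk (CVaR) and the penalized $\chi^2$ objective. Duchi and Namkoong [5] prove minimax lower bounds for divergence balls with bounded losses. Mulumudi et al. [13] treat CVaR under a moment bound on the loss, and Jia, Lan and Zhang [9] give nearly matching bounds for semideviations of higher order. We know of no earlier result that characterizes when the spread of the cost can be left unrestricted, or that determines the resulting rates for divergence balls.

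### 1.2 Our Contributions

We take $u(x)=\alpha\|x\|^2/2$ with $\alpha\ge0$, and write

$$
\Lambda:=\min\{M^2D^2/\epsilon^2,\ M^2/(\alpha\epsilon)\}
$$

for the risk-neutral complexity. Table 1 lists our results for concrete risk measures.

**Table 1.** Oracle complexity for Lipschitz costs, $\sigma\ge MD$ and $\epsilon\le c\min\{MD,M^2/\alpha\}$. Constants depend only on the risk measure.

| Risk measure | Oracle complexity | Bounded in $\sigma$? |
|---|---|---|
| Mean-upper-semideviation | $\Omega(\sigma^2/\epsilon^2)$, matching [16] | No |
| Uncapped, strictly convex divergence | $\to\infty$ as $\sigma\to\infty$ | No |
| Capped divergence of order $\gamma>1$ | $\Theta(\min\{\sigma^2/\epsilon^2,\Lambda^\gamma\})$ | Yes |
| Capped, piecewise linear divergence | $\Theta(\Lambda)$ | Yes |

First, we show that no algorithm improves the semideviation bound of [16]. The hard instance is one-dimensional and may be strongly convex.

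Second, we characterize all law-invariant coherent risk measures whose complexity, for $\alpha=0$, is bounded in $\sigma$. They are exactly those that can be approximated in the Lipschitz seminorm by one-layer objectives built from several independent scenarios. Thus the variance term can be removed precisely when the nesting can be removed in this sense. The proof also gives a lower bound for every such risk measure and every $\sigma$, which matches mini-batching up to a polynomial.

Third, we show that removing $\sigma$ can raise the exponent of $\epsilon$ by any amount. For capped divergence balls of order $\gamma$, we give a dimension-free method and a matching lower bound, with no logarithmic gap. For fixed $\sigma<\infty$ and $\alpha>0$, the resulting exponents fill the whole range between the $1/\epsilon$ and $1/\epsilon^2$ regimes of [16].

Sections 2, 3 and 4 treat these three topics, and Section 5 concludes. The hard instances are analyzed in the Appendix.

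### 1.3 Notations & Assumptions

- The risk measure $\rho$ is defined on bounded random variables and depends only on their laws. It is coherent: convex, monotone, positively homogeneous and translation equivariant. Hence $|\rho(Z)-\rho(Z')|\le\|Z-Z'\|_\infty$.
- The set $X\subset\mathbb R^d$ is convex and compact, with Euclidean diameter at most $D$. We fix an optimal solution $x^*$ of (1.1).
- The function $g(\cdot,\xi)$ is convex and $M$-Lipschitz on $\mathbb R^d$ for every $\xi$. For $x\in X$, the cost $g(x,\xi)$ is bounded and has variance at most $\sigma^2$, where $\sigma\in[MD,\infty]$. No bound on its range is known. These instances satisfy the assumptions of [16, Section 5.1], so our lower bounds apply there.
- A query at $x\in X$ returns $g(x,\xi)$ and a subgradient $g'(x,\xi)$ for a fresh $\xi$. Algorithms may be adaptive and randomized. They know $X,\rho,M,\sigma$ and $\alpha$.
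- The minimax error is
$$\mathcal E_N(\sigma):=\sup_{d,X}\ \inf_{\text{algorithms}}\ \sup_g\ \mathbb E[f(\bar x)-f(x^*)],$$
where $\bar x\in X$ is the output after at most $N$ queries. The oracle complexity is the least $N$ with $\mathcal E_N(\sigma)\le\epsilon$.
- We set $\Phi(t):=\min\{MDt,\ M^2t^2/\alpha\}$, omitting the second entry when $\alpha=0$. The minimizer of $u$ over $X$ has error at most $\Phi(1)$.
- The letters $c$ and $C$ denote positive constants that depend only on $\rho$.

## 2 The Mean-Upper-Semideviation

In this section, we show that the surcharge in [16] is a property of the problem. The proof is in Appendix A.2.

**Theorem 1.** *Let $\rho$ be given by (1.2). For all $N\ge1$, $\sigma\ge MD$ and $\alpha\ge0$,*

$$
\mathcal E_N(\sigma)\ \ge\ c\min\{\sigma/\sqrt N,\ \Phi(1)\}.
$$

*The bound holds with $d=1$ and affine costs, even if the algorithm is told that $\mathbb Eg(x,\xi)\in[-MD,0]$ for all $x\in X$.*

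Two comments explain the statement. First, the method of [16] is supplied with an interval of length $\mathcal O(MD)$ that contains the mean costs, and it then has error $\mathcal O(\sigma/\sqrt N)$. Theorem 1 grants the same information, so that rate is optimal whenever it improves on making no queries. Second, the lower bounds of [16] concern a purpose-built outer function and a restricted class of methods. Theorem 1 concerns the risk-averse application itself and covers every algorithm.

## 3 General Coherent Risk Measures

In this section, $\rho$ is an arbitrary law-invariant coherent risk measure. We take $\alpha=0$ and choose units in which $M=D=1$.

### 3.1 The One-Layer Surrogate

Call $\psi:\mathbb R^n\to\mathbb R$ a *kernel* if it is convex, nondecreasing, and satisfies $\psi(z+t\mathbf 1)=\psi(z)+t$. Define

$$
\rho_\psi(Z):=\mathbb E\,\psi(Z_1,\dots,Z_n),
$$

where the $Z_i$ are independent copies of $Z$. The subgradients of a kernel lie in the probability simplex. Thus $\rho_\psi(g(x,\xi))$ is a one-layer objective: it is the expectation of a convex, $1$-Lipschitz function of $x$, and $n$ queries give an unbiased subgradient.

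The natural kernel assigns to $z$ the risk of the uniform law on $z_1,\dots,z_n$. It gives the mini-batch surrogate studied in [11], which we denote by $\rho_n$. A constant bias does not affect optimization, so we measure only the bias of increments:

$$
\beta_n(\sigma):=\sup\Big\{\big|(\rho-\rho_n)(Z+S)-(\rho-\rho_n)(Z)\big|:\ Z\text{ bounded},\ \operatorname{Var}Z\le\sigma^2,\ |S|\le1\Big\}.
$$

By homogeneity, $\beta_n(\infty)$ is the Lipschitz constant of $\rho-\rho_n$ with respect to $\|\cdot\|_\infty$.

### 3.2 Complexity Results

**Theorem 2.** *Let $\alpha=0$ and $M=D=1$. For every law-invariant coherent $\rho$, every $\sigma\in[1,\infty]$ and all integers $n,N,T\ge1$,*

$$
\mathcal E_{nT}(\sigma)\le\beta_n(\sigma)+T^{-1/2},\tag{3.1}
$$

$$
\beta_n(\sigma)\le8\,\mathcal E_N(\sigma)^{2/5}+N^2/n.\tag{3.2}
$$

Inequality (3.1) is the usual mini-batch argument. The new part is the lower bound (3.2): if any algorithm succeeds, then the surrogate must be accurate.

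**Corollary 1.** *In the setting of Theorem 2, the following are equivalent.*

*a) For each $\epsilon>0$, the oracle complexity is bounded over all finite $\sigma$.*

*b) $\beta_n(\infty)\to0$ as $n\to\infty$.*

*c) For each $\epsilon>0$, there is a kernel $\psi$ such that $\rho-\rho_\psi$ is $\epsilon$-Lipschitz with respect to $\|\cdot\|_\infty$.*

*d) $\mathcal E_N(\infty)\to0$ as $N\to\infty$.*

Theorem 2 is also informative when these conditions fail. Let $N(\epsilon)$ be the oracle complexity, and let $n(\delta)$ be the least $n$ with $\beta_n(\sigma)\le\delta$. Then

$$
n(9\epsilon^{2/5})\le\lceil\epsilon^{-2/5}N(\epsilon)^2\rceil
\qquad\text{and}\qquad
N(\epsilon)\le\lceil4/\epsilon^2\rceil\,n(\epsilon/2).
$$

Up to a change of accuracy, no algorithm can therefore improve the dependence of mini-batching on $\sigma$ by more than a square root. We do not claim that the exponents in these two inequalities are sharp.

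### 3.3 Complexity Proofs

**Proof of Theorem 2.** The projected stochastic subgradient method minimizes $\rho_n(g(x,\xi))$ to expected accuracy $T^{-1/2}$ in $T$ steps. For any $x\in X$, the definition of $\beta_n(\sigma)$ applies to $Z=g(x^*,\xi)$ and $S=g(x,\xi)-Z$. This proves (3.1).

For (3.2), we may assume $\mathcal E_N(\sigma)<1$, since $\beta_n\le2$. Fix $e\in(\mathcal E_N(\sigma),1)$ and an $N$-query algorithm with error at most $e$ on $X=[0,1]$. Put $K=e^{-1/5}\ge1$. For a law $P$ of a bounded pair $(Z,S)$ with $|S|\le1$, write

$$
G(x):=\rho(Z+xS),\qquad I(P):=G(1)-G(0)\in[-1,1].
$$

*Step 1: turning the optimizer into an estimator of $I(P)$.* For $r\in[-1,1]$, run the algorithm on the cost $(Z+x(S-r))/(2K)$, using the same $N$ sampled pairs for every $r$. Let $x_r$ be its output, averaged over its internal randomness. Define

$$
\hat I:=1-\int_{-1}^1x_r\,dr\in[-1,1].
$$

This is a fixed function of the $N$ pairs.

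Suppose that $\operatorname{Var}Z\le K^2\sigma^2$. Each of these costs is $1$-Lipschitz and has standard deviation at most $(K\sigma+1)/(2K)\le\sigma$, so it is admissible. Let

$$
G^*(r):=\max_{x\in[0,1]}\{rx-G(x)\},\qquad e_r:=G^*(r)-rx_r+G(x_r).
$$

The guarantee of the algorithm and the convexity of $G$ give $\mathbb Ee_r\le2Ke$. For $h>0$ we have $G^*(r\pm h)\ge G^*(r)-e_r\pm hx_r$, and hence

$$
G^*(r)-G^*(r-h)-e_r\ \le\ hx_r\ \le\ G^*(r+h)-G^*(r)+e_r.
$$

The function $G^*$ is nondecreasing and $1$-Lipschitz. Since $G$ is $1$-Lipschitz, $G^*(1)-G^*(-1)=1-I(P)$. Integrating over $r\in[-1,1]$ therefore gives

$$
|\hat I-I(P)|\le\frac h2+\frac1h\int_{-1}^1e_r\,dr.
$$

Taking $h=\sqrt{8Ke}$, we obtain

$$
\mathbb E_P|\hat I-I(P)|\le\sqrt{8Ke}\qquad\text{whenever }\operatorname{Var}_PZ\le K^2\sigma^2.\tag{3.3}
$$

*Step 2: comparing a law with its empirical law.* We use a resampling device familiar from impossibility results in statistics [4]. Let $\operatorname{Var}_PZ\le\sigma^2$, and let $P_n$ be the empirical law of $n$ draws from $P$. Then

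$$
\mathbb EI(P_n)=\rho_n(Z+S)-\rho_n(Z).
$$

Let $\hat I'$ be the estimator applied to $N$ draws from $P_n$. By Markov's inequality, $P_n$ violates the variance condition in (3.3) with probability at most $K^{-2}$. Conditioning on $P_n$ gives

$$
|\mathbb E\hat I'-\mathbb EI(P_n)|\le\sqrt{8Ke}+2K^{-2}.
$$

The $N$ resampled indices are distinct except with probability at most $N^2/(2n)$. Given distinct indices, the resampled pairs are independent with law $P$. Hence $|\mathbb E\hat I'-\mathbb E_P\hat I|\le N^2/n$. Applying (3.3) also to $P$ yields

$$
|\mathbb EI(P_n)-I(P)|\le2\sqrt{8Ke}+2K^{-2}+N^2/n\le8e^{2/5}+N^2/n.
$$

Take the supremum over $P$ and let $e\downarrow\mathcal E_N(\sigma)$. ∎

**Proof of Corollary 1.** Since $\beta_n(\infty)=\sup_{\sigma<\infty}\beta_n(\sigma)$, inequality (3.2) shows that a) implies b). Clearly b) implies c). The proof of (3.1) applies to any kernel, so c) implies d). Finally, d) implies a) because $\mathcal E_N(\sigma)\le\mathcal E_N(\infty)$. ∎

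## 4 Divergence Risk Measures

In this section, we obtain exact rates for measures of the form

$$
\rho(Z)=\max\{\mathbb E[\zeta Z]:\ a\le\zeta\le b,\ \mathbb E\zeta=1,\ \mathbb E\varphi(\zeta)\le\kappa\}.\tag{4.1}
$$

Here $0\le a<1<b<\infty$ and $\kappa>0$. The generator $\varphi:[a,b]\to[0,\infty)$ is convex and $L$-Lipschitz, with $\varphi(1)=0$. We call (4.1) a *capped* divergence measure. The case $\varphi=0$ gives mixtures of the mean and CVaR. The parameters $M$, $D$ and $\alpha$ are again arbitrary.

### 4.1 The Anchored Method

Measures of the form (4.1) have a well-known one-layer reformulation [2,14]. With $v=(\mu,\lambda)\in\mathbb R\times\mathbb R_+$, it reads

$$
\rho(Z)=\min_v\mathbb E\,\ell(v,Z),\qquad
\ell(v,z):=\mu+\lambda\kappa+\max_{\pi\in[a,b]}\{\pi(z-\mu)-\lambda\varphi(\pi)\}.\tag{4.2}
$$

This reformulation alone does not remove $\sigma$, because a sample-based estimate of the optimal $v$ can be wrong by an amount of order $\sigma$.

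Our method does not try to locate the optimal $v$. It computes an anchor $\hat v$ from a pilot sample and penalizes the distance to that anchor. We will show that $\hat v$ is exactly optimal for the true law once the right-hand sides in (4.1) are changed by $\mathcal O(n^{-1/2})$. This change may greatly alter the risk, but it has little effect on the increments of the risk.

**Algorithm 1** (anchored method). *Input:* $\hat x\in X$, an integer $n\ge1$, and $\eta_x,\eta_v>0$.

1. Query $n$ times at $\hat x$. Let $\hat v$ minimize $\sum_j\ell(v,g(\hat x,\xi_j))$ over $\mathbb R\times\mathbb R_+$.
2. Set $v^0=\hat v$ and $x^0=\arg\min_{x\in X}\{u(x)+\|x-\hat x\|^2/(2\eta_x)\}$.
3. For $t=1,\dots,n$, query at $x^{t-1}$. Let $\pi^t$ attain the maximum in $\ell(v^{t-1},g(x^{t-1},\xi^t))$, and set
$$
v^t=\arg\min_{v\in\mathbb R\times\mathbb R_+}\ \langle(1-\pi^t,\ \kappa-\varphi(\pi^t)),v\rangle+\frac{2\|v-\hat v\|^2+(t-1)\|v-v^{t-1}\|^2}{4\eta_v},
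$$
$$
x^t=\arg\min_{x\in X}\ \pi^t\langle g'(x^{t-1},\xi^t),x\rangle+u(x)+\frac{2\|x-\hat x\|^2+(t-1)\|x-x^{t-1}\|^2}{4\eta_x}.
$$
4. Return $\bar x=\sum_{t=1}^ntx^t/\sum_{t=1}^nt$.

### 4.2 Convergence Results

The rate depends on how much of $\varphi$ has slopes that are close without being equal. With $|\cdot|$ denoting Lebesgue measure on $[a,b]$, define

$$
w(\tau):=\sup_{y\in\mathbb R}\min\Big\{\big|\{s:\ y-\tau\le\varphi'(s)<y\}\big|,\ \big|\{s:\ y<\varphi'(s)\le y+\tau\}\big|\Big\},
$$

$$
\omega(\delta):=\delta+\inf_{\tau>0}\{w(\tau)+\delta/\tau\},\qquad\omega_n:=\omega(n^{-1/2}).
$$

The function $\omega$ is nonnegative, nondecreasing and concave. Therefore

$$
\omega(t\delta)\le\max\{1,t\}\,\omega(\delta)\qquad(t\ge0).\tag{4.3}
$$

**Theorem 3.** *For every capped divergence measure and all $N\ge1$, $\sigma\ge MD$ and $\alpha\ge0$,*

$$
\mathcal E_N(\sigma)\le C\min\{\sigma/\sqrt N,\ \Phi(\omega_N)\}.
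$$

*The second bound is attained without knowledge of $\sigma$.*

The second bound always tends to zero, because $w(\tau)\to0$ as $\tau\downarrow0$. To see this, note that only $|y|\le L$ matters, and consider sequences $\tau_j\to0$ and $y_j\to y$. One of the two sets defining $w$ lies in $\{s:0<|\varphi'(s)-y|\le|y_j-y|+\tau_j\}$, whose measure tends to zero.

**Definition 1.** A capped divergence measure has *order $1$* if $\varphi$ is piecewise linear with finitely many pieces. It has *order $\gamma>1$* if there are positive constants $c_1,c_2,c_3$ such that, for all $s\in[a,b]$ and $\tau>0$,

$$
c_1|s-1|^\gamma\le\varphi(s)\le c_2|s-1|^\gamma,\qquad w(\tau)\le c_3\tau^{1/(\gamma-1)},
$$

and if its radius is binding:

$$
\kappa<\bar\kappa:=\frac{(b-1)\varphi(a)+(1-a)\varphi(b)}{b-a}.
$$

If $\kappa\ge\bar\kappa$, the divergence constraint is redundant. For a measure of order $\gamma$, we have

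$$
\omega(\delta)\le C\delta^{1/\gamma}\qquad(0<\delta\le1).\tag{4.4}
$$

For $\gamma>1$, this follows by taking $\tau=\delta^{1-1/\gamma}$. For $\gamma=1$, it follows because $w$ vanishes near zero.

A $C^2$ generator with $\varphi''>0$ on $[a,b]$ and a binding radius has order two. Examples are $\chi^2$, and Kullback–Leibler when $a>0$.

Every order $\gamma>1$ occurs. On $[0,2]$, interpolate $|s-1|^\gamma$ linearly between the points $1\pm2^{-j}$, $j\ge0$, and take $\kappa<1$. The slopes are proportional to $\pm2^{-j(\gamma-1)}$. Two distinct slopes within $2\tau$ of each other must therefore be $\mathcal O(\tau)$, and the pieces with such slopes have total length $\mathcal O(\tau^{1/(\gamma-1)})$.

### 4.3 Lower Complexity Bound

The next theorem shows that Theorem 3 is tight for every order. Both theorems in this subsection are proved in Appendix A.2.

**Theorem 4.** *Let $\rho$ be a capped divergence measure of order $\gamma\ge1$. For all $N\ge1$, $\sigma\in[MD,\infty]$ and $\alpha\ge0$,*

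$$
\mathcal E_N(\sigma)=\Theta\Big(\min\Big\{\frac\sigma{\sqrt N},\ \frac{MD}{N^{1/(2\gamma)}},\ \frac{M^2}{\alpha N^{1/\gamma}}\Big\}\Big).
$$

*The lower bound holds with $d=1$, affine costs and at most four scenarios.*

The capped $\chi^2$ ball illustrates the result. When $\alpha=0$, its complexity grows as $\sigma^2/\epsilon^2$ until $\sigma$ reaches $M^2D^2/\epsilon$, and then stays at $(MD/\epsilon)^4$. When $\alpha>0$ is fixed, its complexity is still of order $1/\epsilon^2$. Thus the loss of the fast strongly convex rate found in [16] persists for a measure with the exact one-layer reformulation (4.2).

The cap in (4.1) cannot be dropped.

**Theorem 5.** *Define $\rho$ by (4.1), with a supremum and with $\zeta\ge0$ in place of $a\le\zeta\le b$. Suppose that $\varphi$ is finite, continuous and strictly convex on $[0,\infty)$, with $\varphi(1)=0$ and $\kappa>0$. Then for every $N$ there is a finite $\sigma$ such that $\mathcal E_N(\sigma)\ge c\,\Phi(1)$.*

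### 4.4 Convergence Proofs

We first let the right-hand sides in (4.1) vary. Put $\bar\theta=(1,\kappa)$ and $\mathcal T=\{(m,k):a\le m\le b,\ k\ge\varphi(m)\}$. For $\theta=(m,k)\in\mathcal T$, define

$$
V(Z,\theta):=\max\{\mathbb E[\zeta Z]:\ a\le\zeta\le b,\ \mathbb E\zeta=m,\ \mathbb E\varphi(\zeta)\le k\}.
$$

Then $\rho(Z)=V(Z,\bar\theta)$, and $\bar\theta$ is an interior point of $\mathcal T$. By weak compactness in $L^2$, the maximum is attained and the concave function $V(Z,\cdot)$ is upper semicontinuous. By Jensen's inequality, an optimal $\zeta$ may be chosen as a function of $Z$. Maximizing jointly over $\theta$ and $\zeta$ gives

$$
\mathbb E\,\ell(v,Z)=\max_{\theta\in\mathcal T}\{V(Z,\theta)+\langle v,\bar\theta-\theta\rangle\}\qquad(\lambda\ge0).\tag{4.5}
$$

For $\lambda<0$, the right-hand side is $+\infty$.

At an interior point $\theta$, the function $V(Z,\cdot)$ has a supergradient $v=(\mu,\lambda)$, and $\lambda\ge0$. By (4.5), every optimal $\zeta$ then satisfies

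$$
\zeta\in\arg\max_{\pi\in[a,b]}\{\pi(Z-\mu)-\lambda\varphi(\pi)\}\ \text{ a.s.},\qquad\lambda\,(k-\mathbb E\varphi(\zeta))=0.\tag{4.6}
$$

At $\bar\theta$, the supergradients are exactly the minimizers in (4.2).

The following lemma is the main step. Its right-hand side does not involve the size of $Z$.

**Lemma 1.** *Let $C_0=2(1+L)$. For all bounded $Z,Z'$ and all $\theta\in\mathcal T$,*

$$
\big|[V(Z',\theta)-V(Z,\theta)]-[\rho(Z')-\rho(Z)]\big|\le C_0\,\|Z'-Z\|_\infty\,\omega(\|\theta-\bar\theta\|).
$$

*Proof.* Let $Y$ be a bounded random variable whose law has no atoms. Let $\zeta_1,\zeta_2$ be optimal for $Y$ at interior points $\theta_i=(m_i,k_i)$, with supergradients $(\mu_i,\lambda_i)$. Put $\delta=\|\theta_1-\theta_2\|$. We claim that

$$
\mathbb E|\zeta_1-\zeta_2|\le C_0\,\omega(\delta).\tag{4.7}
$$

We use a single-crossing argument, in the spirit of [10]. If $\varphi$ is differentiable at $s\in(a,b)$, then (4.6) gives

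$$
\{\zeta_i>s\}=\{Y>\mu_i+\lambda_i\varphi'(s)\}\quad\text{a.s.}
$$

These two events are nested. With $p(s):=\mathbb P(\zeta_1>s)-\mathbb P(\zeta_2>s)$, Fubini's theorem yields

$$
\mathbb E|\zeta_1-\zeta_2|=\int_a^b|p|,\qquad m_1-m_2=\int_a^bp,\qquad\mathbb E\varphi(\zeta_1)-\mathbb E\varphi(\zeta_2)=\int_a^bp\,\varphi'.
$$

If $p$ has constant sign, then $\int|p|\le\delta$ and (4.7) holds. Otherwise $\lambda_1\ne\lambda_2$, and we may assume $\lambda_1>\lambda_2$. Then $\lambda_1>0$, so $\mathbb E\varphi(\zeta_1)=k_1$.

The two thresholds differ by $(\lambda_1-\lambda_2)(\varphi'(s)-y)$ for some $y$, and $|y|\le L$ because $p$ changes sign. Thus $p\le0$ where $\varphi'>y$, $p\ge0$ where $\varphi'<y$, and $p=0$ where $\varphi'=y$. It follows that

$$
\int|p|\,|\varphi'-y|=\mathbb E\varphi(\zeta_2)-k_1+y(m_1-m_2)\le(1+L)\delta.
$$

Let $A_+$ and $A_-$ be the integrals of $|p|$ over $\{\varphi'>y\}$ and $\{\varphi'<y\}$. Split each according to whether $|\varphi'-y|\le\tau$. Since $|p|\le1$, we get

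$$
\min\{A_+,A_-\}\le w(\tau)+(1+L)\delta/\tau.
$$

Also $|A_+-A_-|=|m_1-m_2|\le\delta$. Hence $\int|p|\le\delta+2w(\tau)+2(1+L)\delta/\tau$ for every $\tau>0$, which proves (4.7).

We now prove the lemma. An upper semicontinuous concave function is continuous along segments in its domain, so we may assume that $\theta$ is interior. Add to both $Z$ and $Z'$ the same small multiple of an independent uniform variable. By continuity of $V$ in $\|\cdot\|_\infty$, we may thus assume that $Y_t=Z+t(Z'-Z)$ has no atoms for every $t$.

The function $t\mapsto V(Y_t,\theta)$ is convex and Lipschitz. It has the subgradient $\mathbb E[\zeta(Z'-Z)]$ for any $\zeta$ that is optimal at $t$. The same holds for $\bar\theta$. By (4.7), the two derivatives differ almost everywhere by at most $C_0\|Z'-Z\|_\infty\,\omega(\|\theta-\bar\theta\|)$. Integrating over $[0,1]$ completes the proof. ∎

We next analyze one run of Algorithm 1.

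**Proposition 1.** *Suppose that $\mathbb E\|\hat x-x^*\|^2\le R^2$, and set $\eta_x=R\sqrt n/M$ and $\eta_v=nMR\,\omega_n$. Then Algorithm 1 makes $2n$ queries and satisfies*

$$
\mathbb E[f(\bar x)-f(x^*)]\le C\big(MR\,\omega_n+\Phi(\omega_n)\big).
$$

*Proof.* Define the anchored objective

$$
\hat F(x):=\min_{v\in\mathbb R\times\mathbb R_+}\Big\{\mathbb E\,\ell(v,g(x,\xi))+\frac{\|v-\hat v\|^2}{2\eta_v}\Big\}.
$$

By (4.5) and Fenchel duality,

$$
\hat F(x)=\max_{\theta\in\mathcal T}\Big\{V(g(x,\xi),\theta)+\langle\hat v,\bar\theta-\theta\rangle-\frac{\eta_v}2\|\theta-\bar\theta\|^2\Big\}.\tag{4.8}
$$

*Step 1: optimization error.* The function $\ell(v,g(x,\xi))$ is jointly convex because $a\ge0$. The subgradients used by the algorithm have norm at most $bM$ in $x$ and at most $C$ in $v$. In the variables $(x/\sqrt{\eta_x},v/\sqrt{\eta_v})$, lines 2–4 are the method of Lemma 2 in the Appendix. Conditionally on $\hat x$ and the pilot sample, that lemma gives

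$$
\mathbb E\big[(\hat F+u)(\bar x)-(\hat F+u)(x^*)\big]\le\frac{\|x^*-\hat x\|^2}{2\eta_x}+\frac{C(\eta_xM^2+\eta_v)}n.\tag{4.9}
$$

Since $\omega_n\ge n^{-1/2}$, the expectation of the right-hand side is at most $CMR\,\omega_n$.

*Step 2: the anchor.* Let $\hat Z=g(\hat x,\xi)$, let $P$ be its law, and let $P_n$ be the empirical law of the pilot values. Choose an optimal weight $\hat\zeta(z)$ for $P_n$ at $\bar\theta$. It satisfies (4.6) with the multipliers $\hat v$. Extend it to all real $z$ by selecting maximizers in (4.6). Any such selection is nondecreasing. Set

$$
\hat\theta:=\bar\theta+\int\big(\hat\zeta,\ \varphi(\hat\zeta)\big)\,d(P-P_n),\qquad\hat\delta:=\|\hat\theta-\bar\theta\|.
$$

Under $P$, the weight $\hat\zeta$ is feasible for $\hat\theta$, with the same slack in the divergence constraint that it has under $P_n$ for $\bar\theta$. So (4.6) holds for $P$ and $\hat\theta$. Consequently, the function

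$$
W(\theta):=V(\hat Z,\theta)+\langle\hat v,\bar\theta-\theta\rangle
$$

satisfies $W(\hat\theta)\ge\mathbb E\,\ell(\hat v,\hat Z)$. By (4.5), $\hat\theta$ maximizes $W$.

The functions $\hat\zeta$ and $\varphi(\hat\zeta)$ have total variations at most $b$ and $Lb$. Hence $\hat\delta$ is at most $(1+L)b$ times the Kolmogorov distance between $P_n$ and $P$. This distance exceeds $t$ with probability at most $2e^{-2nt^2}$ [12]. Using (4.3), we conclude that

$$
\mathbb E\hat\delta^2\le C/n,\qquad\mathbb E\,\omega(\hat\delta)^2\le C\omega_n^2.\tag{4.10}
$$

*Step 3: comparing $\hat F$ with $F$.* Write $A_x=C_0M\|x-\hat x\|$. By Lemma 1, $V(g(x,\xi),\theta)$ differs from $V(\hat Z,\theta)+F(x)-F(\hat x)$ by at most $A_x\,\omega(\|\theta-\bar\theta\|)$. Let $B=W(\hat\theta)-F(\hat x)$, which does not depend on $x$. Choosing $\theta=\hat\theta$ in (4.8) gives

$$
\hat F(x)-F(x)-B\ge-A_x\,\omega(\hat\delta)-\eta_v\hat\delta^2/2.
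$$

Using $W\le W(\hat\theta)$ and $\omega(\delta)\le\omega_n(1+\delta\sqrt n)$ gives

$$
\hat F(x)-F(x)-B\le\sup_{\delta\ge0}\Big\{A_x\,\omega(\delta)-\frac{\eta_v\delta^2}2\Big\}\le A_x\,\omega_n+\frac{nA_x^2\omega_n^2}{2\eta_v}.
$$

Apply the first inequality at $\bar x$ and the second at $x^*$. Together with (4.9), (4.10), the triangle inequality and the Cauchy–Schwarz inequality, they yield

$$
\mathbb E[f(\bar x)-f(x^*)]\le CMR\,\omega_n+\mathbb E\big[C_0M\,\omega(\hat\delta)\,\|\bar x-x^*\|\big].
$$

We have $\|\bar x-x^*\|\le D$ and $f(\bar x)-f(x^*)\ge\alpha\|\bar x-x^*\|^2/2$. Therefore

$$
C_0M\,\omega(\hat\delta)\,\|\bar x-x^*\|\le\tfrac12[f(\bar x)-f(x^*)]+\Phi\big(C_0\,\omega(\hat\delta)\big).
$$

By (4.10), the last term has expectation at most $C\Phi(\omega_n)$. Rearranging proves the proposition. ∎

**Proof of Theorem 3.** For $N<4$, the trivial bound $\Phi(1)$ suffices. Assume $N\ge4$.

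*The bound $CMD\,\omega_N$.* Apply Proposition 1 with $R=D$ and $n=\lfloor N/2\rfloor$, and use (4.3).

*The bound $CM^2\omega_N^2/\alpha$.* We restart the method, as in [7,8]. Start from the minimizer of $u$ over $X$, which lies within $M/\alpha$ of $x^*$. In stage $j=0,1,\dots$, use the previous output as $\hat x$, and take

$$
n=2^j,\qquad R=R_j:=KM\omega_{2^j}/\alpha.
$$

Here $K\ge1$ satisfies $K^2\ge4C(K+1)$, with $C$ from Proposition 1. The hypothesis of that proposition holds in stage $0$ because $\omega_1\ge1$. If it holds in stage $j$, the expected error of that stage is at most $C(K+1)M^2\omega_{2^j}^2/\alpha$. By strong convexity and (4.3), the expected squared distance from its output to $x^*$ is at most

$$
4C(K+1)M^2\omega_{2^{j+1}}^2/\alpha^2\le R_{j+1}^2.
$$

So the hypothesis holds in every stage. Stages $0,\dots,J$ use fewer than $2^{J+2}$ queries. Take the largest $J$ with $2^{J+2}\le N$ and use (4.3) again.

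*The bound $C\sigma/\sqrt N$.* Replace line 1 by $\hat v=(g(\hat x,\xi),0)$, which takes one query. Set $n=N-1$, $\eta_x=D\sqrt n/M$ and $\eta_v=\sigma\sqrt n$. Let $v^*=(\mu^*,\lambda^*)$ be optimal in (4.2) for $Z=g(x^*,\xi)$. Then

$$
F\le\hat F,\qquad\hat F(x^*)\le F(x^*)+\|v^*-\hat v\|^2/(2\eta_v).
$$

We have $\rho(Z)-\mathbb EZ\le b\sigma$. Taking $\pi=1$ in (4.2) gives $\lambda^*\le b\sigma/\kappa$. Taking $\pi\in\{a,b\}$ gives

$$
(\pi-1)(\mathbb EZ-\mu^*)\le b\sigma+\lambda^*\varphi(\pi),
$$

so $|\mu^*-\mathbb EZ|\le C\sigma$. Since $MD\le\sigma$, it follows that $\mathbb E\|v^*-\hat v\|^2\le C\sigma^2$. Inequality (4.9), which holds for any anchor and any $\eta_x,\eta_v$, now gives the result. ∎

## 5 Conclusion

The variance term in the semideviation bound of [16] cannot be improved. For Lipschitz costs without regularization, a law-invariant coherent risk measure avoids all dependence on the variance exactly when it is a Lipschitz limit of one-layer objectives. Even then it can be much harder than the expectation: a capped divergence measure of order $\gamma$ has variance-free complexity $\Theta(\Lambda^\gamma)$. Two gaps remain. The bounds for a general risk measure agree only up to a polynomial, and we have shown Theorem 3 to be tight only for measures that have an order in the sense of Definition 1.

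## Appendix

### A.1 A Technical Lemma

The following estimate is of a standard type (see [6]). We prove the form used above.

**Lemma 2.** *Let $h$ be convex and $G$-Lipschitz, and let $q$ be proper, closed and $1$-strongly convex. Set $z^0=\arg\min q$ and*

$$
z^t=\arg\min_z\Big\{\langle H_t,z\rangle+q(z)+\frac{t-1}4\|z-z^{t-1}\|^2\Big\},
$$

*where $\|H_t\|\le G$ and the conditional mean of $H_t$ lies in $\partial h(z^{t-1})$. Then $\bar z=\sum_{t=1}^ntz^t/\sum_{t=1}^nt$ satisfies*

$$
\mathbb E(h+q)(\bar z)-\min(h+q)\le16G^2/n.
$$

*Proof.* Let $z$ minimize $h+q$, and put $d_t=\|z^t-z^{t-1}\|$. Strong convexity of the subproblem gives the three-point inequality (cf. [3])

$$
\langle H_t,z^t-z\rangle+q(z^t)-q(z)\le\frac{t-1}4\|z-z^{t-1}\|^2-\frac{t+1}4\|z-z^t\|^2-\frac{t-1}4d_t^2.
$$

Also $\mathbb E[h(z^t)-h(z)]\le\mathbb E[\langle H_t,z^t-z\rangle+2Gd_t]$. Combine these bounds, multiply by $t$ and sum. The squared distances to $z$ telescope. Each remaining term $t(2Gd_t-(t-1)d_t^2/4)$ is at most $8G^2$, where for $t=1$ we use $d_1\le G$. Divide by $n(n+1)/2$ and apply Jensen's inequality. ∎

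### A.2 Lower Complexity Bounds

All hard instances use the following form of Le Cam's two-point method. We call two laws *$N$-close* if their $N$-fold products have total variation distance at most $1/2$. This holds if their total variation distance is at most $1/(2N)$. By Pinsker's inequality, it also holds if their $\chi^2$ divergence is at most $1/(2N)$.

**Lemma 3.** *Let $P_0,P_1$ be $N$-close laws of a bounded pair $(Z,S)$, with $|S|\le1$ and $\operatorname{Var}Z\le\sigma^2/4$ under both. Let $I_j(y):=\rho(Z+yS)-\rho(Z)$, evaluated under $P_j$. Suppose that $h\in(0,1]$ and $y_0>0$ satisfy*

$$
0\le I_0(y)\le hy/3,\qquad I_1(y)\ge hy\qquad(0\le y\le y_0).
$$

*Then $\mathcal E_N(\sigma)\ge\frac1{864}\min\{hy_0,\Phi(h)\}$.*

*Proof.* Set $k=Mh/6$ and $r=\min\{D,\ 2y_0/M,\ k/\alpha\}$. On $X=[0,r]$, take

$$
g(x,\xi)=Z+\frac{Mx}2\Big(S-\frac{2h}3\Big).
$$

This cost is $M$-Lipschitz, and its standard deviation is at most $\sigma/2+MD/2\le\sigma$. The two objectives satisfy

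$$
f_1(x)-f_1(0)\ge kx,\qquad f_0(x)-f_0(0)\ge-2kx,\qquad f_0(r)-f_0(0)\le-kr+\frac{\alpha r^2}2\le-\frac{kr}2.
$$

Thus every $x\ge r/6$ has error at least $kr/6$ under $P_1$, and every $x<r/6$ has error at least $kr/6$ under $P_0$.

The output of an algorithm is a fixed function of $N$ sampled pairs and its internal randomness. By $N$-closeness, $\mathbb P_1(\bar x\ge r/6)+\mathbb P_0(\bar x<r/6)\ge1/2$. One of the two expected errors is therefore at least $kr/24$. Finally, $kr\ge\min\{hy_0,\Phi(h)\}/36$. ∎

The next two proofs hide a large outcome in a rare scenario, as in [1,16].

**Proof of Theorem 1.** Under $P_1$, let $Z=0$ and let $S$ be a uniform random sign. Then $I_1(y)=hy$ with $h=\nu/2$.

Put $q=1/(2N)$ and $y_0=\min\{\sigma/\sqrt{8N},\ MD/2\}$. Let $P_0$ give $(Z,S)=(-y_0/q,0)$ with probability $q$, and follow $P_1$ otherwise. The two laws are $N$-close. Under $P_0$, we have $\operatorname{Var}Z\le y_0^2/q\le\sigma^2/4$ and $\mathbb E(Z+yS)=-y_0$.

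For $0\le y\le y_0$, both common outcomes $\pm y$ are at least this mean, and the rare outcome is below it. Hence

$$
\rho(Z+yS)=-y_0+\nu(1-q)y_0,
$$

so $I_0(y)=0$. Lemma 3 gives the bound. In its construction, the mean cost is $\mathbb EZ-Mhx/3\in[-MD,0]$ under both laws. ∎

**Proof of Theorem 5.** Use the same $P_1$. Choose $h\in(0,1]$ with $\varphi(1+h)+\varphi(1-h)\le2\kappa$. The weight $\zeta=1+hS$ is feasible, so $I_1(y)\ge hy$.

Let $P_0$ give $(Z,S)=(A,0)$ on an event $E$ of probability $q=1/(2N)$, and follow $P_1$ otherwise. By Jensen's inequality, we may restrict the weights to functions of the three scenarios.

Every optimal weight for $\rho(\mathbf 1_E)$ takes equal values on $S=1$ and $S=-1$. Otherwise these values are not both zero, so $\mathbb E[\zeta\mathbf 1_E]<1$. Averaging them would create slack in the divergence constraint, by strict convexity. A small step toward $\mathbf 1_E/q$ would then increase the objective.

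By Danskin's theorem, the derivative of $t\mapsto\rho(\mathbf 1_E+tS)$ at zero therefore vanishes. This function is convex, so for $0<y\le y_0:=MD$,

$$
0\le\frac{I_0(y)}y\le\frac{\rho(\mathbf 1_E+(y_0/A)S)-\rho(\mathbf 1_E)}{y_0/A}.
$$

The right-hand side is at most $h/3$ for large $A$. Apply Lemma 3 with $\sigma=\max\{2A,MD\}$. ∎

**Proof of Theorem 4.** The upper bound follows from Theorem 3 and (4.4). For the lower bound, it suffices to treat finite $\sigma$, since $\mathcal E_N$ is nondecreasing in $\sigma$.

*Order $1$.* Let $\varrho(p)$ be the risk of a Bernoulli variable with mean $p$. Then $p\le\varrho(p)\le bp$, so $\varrho$ increases by at least $1/4$ on $[1/(4b),1/2]$. Divide this interval into $K=\lceil2\sqrt{bN}\rceil$ equal parts. On one part $[p_0,p_1]$, the increase is at least $h=1/(4K)$.

Under $P_j$, let $Z=0$ and let $S+\varrho(p_0)$ be Bernoulli with mean $p_j$. The $\chi^2$ divergence is at most $2b/K^2\le1/(2N)$. We have $I_0=0$ and $I_1(y)\ge hy$ for all $y\ge0$. Lemma 3 with $y_0=MD$ gives $\mathcal E_N(\sigma)\ge c\,\Phi(N^{-1/2})$.

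*Order $\gamma>1$.* Two extreme scenarios will exhaust the divergence budget under $P_0$ and leave a small remainder under $P_1$. Put $A=\sigma/2$. For $p\in(0,1)$, consider the following law and weights.

| $(Z,S)$ | $(-A,0)$ | $(0,-1)$ | $(0,1)$ | $(A,0)$ |
|---|---|---|---|---|
| Probability | $p\frac{b-1}{b-a}$ | $\frac{1-p}2$ | $\frac{1-p}2$ | $p\frac{1-a}{b-a}$ |
| Weight $\zeta_s$ | $a$ | $1-s$ | $1+s$ | $b$ |

For $0\le s\le\min\{1-a,b-1\}$, we have

$$
\mathbb E\zeta_s=1,\qquad\mathbb E\varphi(\zeta_s)\le p\bar\kappa+c_2s^\gamma.
$$

Let $P_0$ use $p_0=\kappa/\bar\kappa$, and let $P_1$ use $p_0-\delta$, where $\delta=p_0(1-p_0)/(2\sqrt N)$. Their $\chi^2$ divergence is $\delta^2/(p_0(1-p_0))\le1/(2N)$.

Under both laws, $\zeta_0$ is feasible and maximizes $\mathbb E[\zeta Z]$ over all weights in $[a,b]$. Hence $\rho(Z)=\mathbb E[\zeta_0Z]$, and $I_0\ge0$. Under $P_1$, the weight $\zeta_s$ is feasible for

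$$
s=\min\{1-a,\ b-1,\ (\delta\bar\kappa/c_2)^{1/\gamma}\}.
$$

Thus $I_1(y)\ge hy$, where $h:=(1-p_0)s\ge cN^{-1/(2\gamma)}$.

It remains to bound $I_0$ from above. Put $\lambda=A/L$. Every weight feasible under $P_0$ satisfies

$$
\mathbb E[\zeta(Z+yS)]\le\lambda\kappa+\mathbb E[\zeta(Z+yS)-\lambda\varphi(\zeta)].
$$

The map $\pi\mapsto A\pi-\lambda\varphi(\pi)$ is nondecreasing, and $\pi\mapsto-A\pi-\lambda\varphi(\pi)$ is nonincreasing. So the two extreme scenarios contribute at most $\rho(Z)-\lambda p_0\bar\kappa=\rho(Z)-\lambda\kappa$ to the last expectation. On the two middle scenarios, we may replace $\zeta yS$ by $(\zeta-1)yS$ because $\mathbb ES=0$. Consequently,

$$
I_0(y)\le\max_{t\ge0}\{ty-\lambda c_1t^\gamma\}\le y\Big(\frac y{\lambda c_1}\Big)^{1/(\gamma-1)}.
$$

This is at most $hy/3$ for $y\le y_0:=\lambda c_1(h/3)^{\gamma-1}$. Since $hy_0\ge c\,\sigma h^\gamma\ge c\,\sigma/\sqrt N$, Lemma 3 yields

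$$
\mathcal E_N(\sigma)\ge c\min\big\{\sigma/\sqrt N,\ \Phi(N^{-1/(2\gamma)})\big\}.\qquad∎
$$
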